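# The Regret Frontier for Selecting Among Linear Bandits: Dimension Exponent 3/2 on Balls and 2 on Worst-Case Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the overhead of Dynamic Balancing (Cutkosky et al., 2021) remains when base learners need not be treated as black boxes. We consider $M$ stochastic linear bandits with fixed action sets, unrelated parameters, Gaussian noise and a known horizon $T$. The regret must be at most a budget $P_i$ whenever problem $i$, of dimension $d_i$, contains the best action. Dynamic Balancing pays about $d_i^2T/P_i$ for each competitor $i$.

On Euclidean balls, we show that the right price is $\min\{d_i^{3/2}T/P_i,\ d_iT^2/P_i^2\}$. Our algorithm attains it up to logarithms on all ellipsoids. Our lower bound holds for every algorithm when the budgets are below a small constant times $T$. Under the same restriction, we construct action sets on which $d_i^2T/P_i$ is unavoidable. The construction also shows that estimating the optimal value of a linear bandit to accuracy $\epsilon$ can require $\Omega(d^2/\epsilon^2)$ samples, which answers a question of Meisami (2026).

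## 1. Introduction

An agent that has several bandit algorithms at its disposal must find out which one deserves its rounds. Regret balancing does this using only a candidate regret bound for each algorithm. Its guarantees involve the *square* of these bounds. It is natural to ask whether the square belongs to the problem or only to the black-box interface.

We study the linear version of the example in Corollary 25 of Cutkosky et al. (2021), where each learner owns a part of the action space. Learner $i$ runs OFUL on its own $d_i$-dimensional linear bandit, with candidate bound $\tilde O(d_i\sqrt n)$. For budgets $P_1,\dots,P_M\le T$, their Theorem 22 gives

$$
\mathrm{Reg}(T)=\tilde O\Big(P_\star+d_\star\sqrt T+\sum_{i\ne\star}\frac{d_i^2\,T}{P_i}\Big), \tag{1}
$$

where $\star$ is the learner that owns the best action. We determine how far (1) can be improved by an arbitrary algorithm.

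- On ellipsoids, $d_i^2$ can be replaced by $d_i^{3/2}$, and by less when $P_i>T/\sqrt{d_i}$ (Theorem 1).
- On balls, this is optimal up to logarithms for all dimensions and all budgets $P_i\le T/2000$ (Theorem 2).
- On other action sets with the same candidate bounds, (1) is optimal up to logarithms in the same range of budgets (Theorem 4).

Candidate regret bounds therefore do not determine the price of selection. On balls of doubling dimension, the familiar rate $d_\star^2\sqrt T$ becomes $d_\star^{3/2}\sqrt T$. On $M$ balls of dimension $d$, the rate $d\sqrt{MT}$ becomes $d\sqrt T+d^{3/4}\sqrt{MT}$, which is minimax optimal up to logarithms for large $T$.

The exponent $3/2$ has a simple explanation. In balancing, a candidate bound controls the cost of running a learner for $n$ rounds, which is $d\sqrt n$. It also controls the uncertainty about that learner's optimal value, which is $d/\sqrt n$. Their product is the $d^2$ in (1). On an ellipsoid, the uncertainty can be reduced to $\sqrt{d/n}$ with the same order of rounds and cost.

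**Related work.** Black-box combination of bandit algorithms goes back to Agarwal et al. (2017). Guarantees of the type (1) also appear in Pacchiano et al. (2020) and Cutkosky et al. (2020). Lattimore (2015) characterized the attainable budgets for multi-armed bandits, and our way of summing over competitors follows his argument. Marinov & Zimmert (2021) treat general policy classes.

For linear bandits, the earlier lower bounds we know of give a product of budgets of order $dT$ (Zhu & Nowak, 2022; Cutkosky et al., 2022). Cutkosky et al. (2022) attain this product, up to logarithms, when the favored action lies in the ball being explored. They measure its suboptimality up to a constant factor through orthogonal perturbations. We borrow that idea, but need additive accuracy.

The closest work concerns pure exploration. Maiti et al. (2026) estimate the optimal value on a ball from $O(d/\epsilon^2)$ samples. They use this to find a good action in a union of $M$ balls from about $(Md+d^2)/\epsilon^2$ samples. These counts might suggest regret $\sqrt{(Md+d^2)T}$, which Theorem 2 rules out. We use their estimation method as a subroutine.

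Meisami (2026) shows that value estimation on the cube needs $\Theta(d^2/(\epsilon^2\log d))$ samples, and asks whether any set is harder. That result already points to the exponent $2$ in Theorem 4. Our construction removes the logarithm by a different argument. Meisami also finds a sample complexity of $d^{3/2}/\epsilon^2$ on the ball for deterministic non-adaptive designs. That barrier disappears under adaptivity, whereas our regret bound holds for all algorithms. Trade-offs in which inference is itself the goal are studied in arXiv:2612.06557.

## 2. Setup and Assumptions

Let $\mathbb B^d$ be the Euclidean unit ball. There are $M\ge2$ problems. Problem $i$ has a known compact action set $\mathcal A_i\subseteq\mathbb B^{d_i}$ and an unknown parameter $\theta_i\in\mathbb B^{d_i}$. In round $t\le T$, the algorithm picks $i_t\in[M]$ and $a_t\in\mathcal A_{i_t}$ and observes

$$r_t=\langle a_t,\theta_{i_t}\rangle+\xi_t,$$

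where the $\xi_t$ are independent $N(0,1)$. Define

$$
v_i=\max_{a\in\mathcal A_i}\langle a,\theta_i\rangle,\qquad \mu^\star=\max_iv_i,\qquad \mathrm{Reg}(T)=\sum_{t\le T}\big(\mu^\star-\langle a_t,\theta_{i_t}\rangle\big).
$$

A vector $P=(P_1,\dots,P_M)$ is *attainable* if some algorithm has $\mathbb E\,\mathrm{Reg}(T)\le P_j$ for all parameters and all $j$ with $v_j=\mu^\star$. The algorithm may be randomized and need not use any base learner.

The *internal regret* of a set of rounds on problem $i$ is its regret relative to $v_i$. Fix $\delta\in(0,1)$ and put $L=\ln(2MT/\delta)$ and $p=\delta/(13MT^2)$. With probability at least $1-p$, OFUL on problem $i$ has internal regret at most

$$R_i(n)=C_0\,d_iL\sqrt n$$

after $n$ rounds, for all $n\le T$ (Abbasi-Yadkori et al., 2011).

The symbols $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change between occurrences. Our results are stated in terms of

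$$\kappa(d,\epsilon)=\min\Big\{\frac{d^{3/2}}{\epsilon},\ \frac d{\epsilon^2}\Big\}.$$

## 3. Balancing with Value Estimates

In this section every action set is an ellipsoid $\{a_0+Qx:x\in\mathbb B^d\}$. The center and the matrix are arbitrary, so single arms are included.

Algorithm 1 keeps an estimate $\hat v_i$ of each optimal value, together with an error bound $h_i$. Like Dynamic Balancing, it uses biases and an active set that is recomputed at each step. The quantities it balances are the errors $h_i$.

**Algorithm 1: Balancing with value estimates** (input: budgets $P_i\ge1$; halt after $T$ rounds)

1. Set $\hat v_i=0$, $h_i=1$ and $b_i=R_i(T)/T$ for all $i$.
2. Let $\Lambda=\max_j(\hat v_j-h_j-b_j)$. Call $i$ *active* if $h_i\ge2P_i/T$ and $\hat v_i+h_i-b_i\ge\Lambda$.
3. If some learner is active, take an active $i$ with the largest $h_i$. Halve $h_i$, replace $\hat v_i$ by the output of Algorithm 2 on problem $i$ with accuracy $h_i$, and return to step 2.
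4. Otherwise, run a fresh copy of OFUL for all remaining rounds on a problem that attains $\Lambda$.

Algorithm 2 first lets OFUL get within $\epsilon\sqrt d$ of the optimal value. It then measures the remaining gap to accuracy $\epsilon$ using only nearby actions. Below, playing $x$ means playing $a_0+Qx$, and $f(x)$ is its mean reward.

**Algorithm 2: Value estimation** (input: an ellipsoid in $\mathbb R^d$ and an accuracy $\epsilon$)

1. Set $g=\epsilon\sqrt d$ and $\epsilon'=\epsilon/25$. Run a fresh copy of OFUL for $\lceil C_0^2dL^2/\epsilon^2\rceil$ rounds. Write its average action as $a_0+Q\bar x$ with $\bar x\in\mathbb B^d$. Let $u=\bar x/\|\bar x\|$, or any unit vector if $\bar x=0$.
2. Estimate $f(u)$ to accuracy $\epsilon'/2$ by a sample mean $\hat f$.
3. Start with $\eta$ equal to the largest power of two that is at most $\min\{1,g\}$. Estimate $f((1-\eta)u)$ to accuracy $\epsilon'/2$ by a sample mean, and let $\hat A$ be $\hat f$ minus this mean. If $\hat A<2g$ and $\eta<1$, double $\eta$ and repeat.
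4. Let $\Pi=I-uu^\top$. Run the norm estimator of Lemma 8 with accuracy $\epsilon'$, and call its output $\hat B$. To answer a query $z$, play the two points $(1-\eta)u\pm\sqrt\eta\,\Pi z$ and return half the difference of the rewards plus independent $N(0,1/2)$ noise.
5. Return $\hat f+F(\hat A,\hat B)$, where $F(A,B)=\big(\sqrt{A^2+\eta B^2}-A\big)/\eta$.

## 4. Regret Bounds and Their Optimality

**Theorem 1 (Upper bound on ellipsoids).** Suppose that all action sets are ellipsoids. With probability at least $1-\delta$, Algorithm 1 satisfies, for every $j\in[M]$,

$$
\mathrm{Reg}(T)\le 2T(\mu^\star-v_j)+8P_j+2R_j(T)+CL^2\sum_{i=1}^M\kappa(d_i,P_i/T).
$$

**Theorem 2 (Lower bound on balls).** Let $\mathcal A_i=\mathbb B^{d_i}$ for all $i$. If $P$ is attainable and $\max_iP_i\le T/2000$, then for every $j$,

$$
P_j\ge c\Big(d_j\sqrt T+\sum_{i=1}^M\kappa(d_i,P_i/T)\Big).
$$

Call $P$ *balanced* if $P_j\ge d_j\sqrt T+\sum_i\kappa(d_i,P_i/T)$ for all $j$. Taking $\delta=1/(2T)$ in Theorem 1, and using that $\kappa$ decreases in its second argument, we obtain the frontier.

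**Corollary 3 (Frontier on balls).** Let all action sets be unit balls. If $P$ is balanced, then $C\ln^2(MT)\,P$ is attainable. If $P$ is attainable and $\max_iP_i\le T/2000$, then $CP$ is balanced.

The geometric assumption in Theorem 1 cannot be dropped.

**Theorem 4 (Lower bound on worst-case action sets).** There are compact sets $\mathcal X_d\subseteq\mathbb B^d$, $d\ge1$, with the following property. If $\mathcal A_i=\mathcal X_{d_i}$ for all $i$, $P$ is attainable and $\max_iP_i\le T/2000$, then for every $j$,

$$
P_j\ge c\Big(d_j\sqrt T+\sum_{i=1}^M\frac{d_i^2\,T}{P_i}\Big).
$$

Theorem 1 is proved in Appendix B, and Theorems 2 and 4 in Appendix C.

## 5. Example Applications

### 5.1. Learners of Increasing Dimension

With $P_i=d_i^2\sqrt T$, the bound (1) reads $\tilde O((d_\star^2+M)\sqrt T)$. Theorem 1 with $P_i=d_i^{3/2}\sqrt T$, and Theorem 2 with $j=1$, give the following.

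**Corollary 5.** On ellipsoids, regret $\tilde O((d_\star^{3/2}+M)\sqrt T)$ is achievable without knowing $\star$. Conversely, let $M=2$, $\mathcal A_1=\mathbb B^1$ and $\mathcal A_2=\mathbb B^d$. Every attainable pair with $P_1,P_2\le T/2000$ and $P_2\le T/\sqrt d$ satisfies $P_1P_2\ge c\,d^{3/2}T$.

Thus favoring an option outside the ball is more expensive, by a factor of about $\sqrt d$, than favoring an action inside it as in Cutkosky et al. (2022).

### 5.2. Many Learners of Equal Dimension

**Corollary 6.** For $M$ copies of $\mathbb B^d$, the minimax expected regret is, up to constants and a factor $\ln^2(MT)$,

$$
\min\Big\{T,\ \ d\sqrt T+\min\big\{d^{3/4}\sqrt{MT},\ (Md)^{1/3}T^{2/3}\big\}\Big\}.
$$

*Proof.* The inner minimum is the solution $P$ of $P=M\kappa(d,P/T)$. For the upper bound, use it as every budget in Theorem 1, or use the trivial bound $2T$. For the lower bound, an attainable common budget either exceeds $T/2000$ or is covered by Theorem 2. ∎

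### 5.3. Estimating the Optimal Value

**Corollary 7.** For all sufficiently large $d$, there is a finite set $\mathcal C$ of unit vectors spanning $\mathbb R^d$ with the following property. Suppose that an adaptive algorithm plays at most $n$ actions from $\mathcal C$. Suppose that, for each $\theta$ with $\|\theta\|\le16\epsilon$, it estimates $\max_{a\in\mathcal C}\langle a,\theta\rangle$ within $\epsilon$ with probability at least $3/4$. Then $n\ge c\,d^2/\epsilon^2$.

For $\epsilon\le1$, this matches the bound $O(d^2/\epsilon^2)$ that holds for every action set (Meisami, 2026, Proposition 6). The cube is therefore not the hardest set. The proof is in Appendix C.3.

## 6. Conclusions

For selection among linear bandits, the guarantee of Dynamic Balancing is optimal up to logarithms on worst-case action sets. On balls, its overhead improves by a factor of $\sqrt{d_i}$ per competitor, and by no more than that, up to logarithms, when all $P_i\le\min\{T/\sqrt{d_i},\,T/2000\}$.

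Our lower bounds use unrelated parameters, so they do not cover nested models that share one parameter. We have not optimized constants, and a gap of $\ln^2(MT)$ remains in Corollary 3.

## A. Technical Lemmas

A *query* $z$ to a vector $\vartheta$ returns $\langle z,\vartheta\rangle$ plus fresh $N(0,1)$ noise.

### A.1. Norm Estimation

The method below is that of Maiti et al. (2026), who obtain a sharper logarithmic factor.

**Lemma 8.** Let $\phi\in\mathbb B^d$ and $\epsilon\in(0,1)$. There is a procedure with at most $\lceil\log_2(1/\epsilon)\rceil$ stages. Each stage makes $O(dL/\epsilon^2)$ queries in $\mathbb B^d$ to $\phi$, and fails with probability at most $p$ given that no earlier stage failed. If no stage fails, the output is within $\epsilon$ of $\|\phi\|$.

*Proof.* Maintain a bound $U\ge\|\phi\|$, starting from $U=1$. If $U\le\epsilon$, output $0$.

Otherwise, draw $z$ uniformly from $\{\pm d^{-1/2}\}^d$ and query it $m=\lceil d/U^2\rceil$ times. Let $X$ be $\sqrt d$ times the mean answer. Then $X$ is centered and sub-Gaussian with variance proxy at most $2U^2$, and $\mathbb EX^2=\|\phi\|^2+d/m$.

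Let $Y$ be the average of $\lceil CLU^2/\epsilon^2\rceil$ independent copies of $X^2-d/m$. This takes $O(dL/\epsilon^2)$ queries. By Bernstein's inequality, $|Y-\|\phi\|^2|\le\epsilon U/8$ with probability at least $1-p$.

If $Y\le U^2/8$, then $\|\phi\|\le U/2$, so we halve $U$ and continue. Otherwise we output $\sqrt Y$, whose error is at most $|Y-\|\phi\|^2|/\sqrt Y\le\epsilon$. ∎

### A.2. Adaptive Experiments with a Gaussian Prior

An *experiment with energy $W$* makes a bounded number of queries $z_t\in\mathbb R^k$ and always satisfies $\sum_t\|z_t\|^2\le W$. Each query is chosen from earlier answers and an independent random seed. The transcript $H$ consists of the seed, the queries and the answers $y_t$.

Let $V=\sum_tz_tz_t^\top$. When $\vartheta=s\zeta$, the density of $H$ relative to its law under $\vartheta=0$ is

$$\exp\Big(s\big\langle\zeta,\textstyle\sum_ty_tz_t\big\rangle-\tfrac12s^2\zeta^\top V\zeta\Big).$$

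Hence, if $\zeta\sim N(0,I_k)$, its conditional law given $H$ is $N(m,\Sigma)$ for some $m$, with $\Sigma=(I+s^2V)^{-1}$. We also use that, for $X\sim N(m,\Sigma)$,

$$
\mathbb E\|X\|^2=\|m\|^2+\operatorname{tr}\Sigma,\qquad \operatorname{Var}\|X\|^2=2\operatorname{tr}\Sigma^2+4m^\top\Sigma m. \tag{2}
$$

Meisami (2026) compares Gaussian priors of different scales for non-adaptive designs. The next lemma covers adaptive ones.

**Lemma 9 (Testing the scale).** Let $Q_s$ be the law of the transcript of an experiment with energy $W$ when $\vartheta\sim N(0,s^2I_k)$. Then $\mathrm{TV}(Q_s,Q_{s'})\le|s-s'|\sqrt W$ for all $s,s'>0$.

*Proof.* Write $\vartheta=s\zeta$. By (2) and $(1+x)^{-2}\ge1-2x$,

$$\operatorname{Var}(\|\zeta\|^2\mid H)\ge2\operatorname{tr}\Sigma^2\ge2k-4s^2W.$$

Since $\operatorname{Var}\|\zeta\|^2=2k$, the law of total variance gives $\operatorname{Var}\big(\mathbb E[\|\zeta\|^2\mid H]\big)\le4s^2W$.

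Let $E$ be an event determined by $H$. Differentiating the prior density in $s$ yields

$$
\frac{d}{ds}Q_s(E)=\frac1s\,\mathbb E\big[\mathbf 1_E(\|\zeta\|^2-k)\big]=\frac1s\operatorname{Cov}\big(\mathbf 1_E,\ \mathbb E[\|\zeta\|^2\mid H]\big).
$$

By Cauchy–Schwarz, this is at most $s^{-1}\cdot\frac12\cdot2s\sqrt W=\sqrt W$ in absolute value. Integrate over $s$. ∎

The following argument adapts the truncation used in soft covering (Wyner, 1975; Han & Verdú, 1993). Here the experiment may depend on the code, so the approximation must hold for all likelihood functions at once.

**Lemma 10 (A code that looks Gaussian).** There is $k_0$ such that, for every $k\ge k_0$, there are a finite set $\mathcal C$ of unit vectors spanning $\mathbb R^k$ and distributions $\pi^0,\pi^1$ on $\{\|\zeta\|\le2\sqrt k\}$ with these properties.

1. The value $\max_{x\in\mathcal C}\langle x,\zeta\rangle$ is at most $\sqrt k/4$ under $\pi^0$ and at least $3\sqrt k/4$ under $\pi^1$.
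2. For every $s>0$ and every experiment on $\vartheta=s\zeta$ with energy $W\le k/(200s^2)$, the transcript laws under $\pi^0$ and $\pi^1$ are within $1/4$ in total variation.

*Proof.* Let $\mathsf G=N(0,I_k)$ and $N=\lceil e^{k/50}\rceil$. Draw $\zeta_1,\dots,\zeta_N$ independently from $\mathsf G$, and let $\pi^1$ be their empirical distribution. For large $k$, they span $\mathbb R^k$ almost surely. By chi-square tail bounds, all their norms lie in $[\frac34\sqrt k,2\sqrt k]$ except with probability $N(e^{-k/21}+e^{-k/2})=o(1)$.

The sets $\{q>0\}$, with $q$ a polynomial of degree at most two, have VC dimension at most $\binom{k+2}2$. For a class of VC dimension $D$, the expected uniform deviation of the empirical distribution is at most $C\sqrt{D/N}$ (Vershynin, 2018, Theorem 8.3.23). By Markov's inequality, we can fix a sample that has the properties above and also satisfies

$$
\sup_q\big|\pi^1(q>0)-\mathsf G(q>0)\big|\le Cke^{-k/100}. \tag{3}
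$$

Let $\mathcal C=\{\zeta_l/\|\zeta_l\|:l\le N\}$. Let $\pi^0$ be $\mathsf G$ conditioned on $\|\zeta\|\le2\sqrt k$ and $\max_{x\in\mathcal C}\langle x,\zeta\rangle\le\sqrt k/4$. Property 1 holds, and $\mathrm{TV}(\pi^0,\mathsf G)\le e^{-k/2}+Ne^{-k/32}=o(1)$.

It remains to compare the transcript law $Q^1$ under $\pi^1$ with $Q_s$. By Bayes' formula, the density of the transcript given $\zeta$, relative to $Q_s$, is

$$
\ell_\zeta(H)=\det(I+s^2V)^{1/2}\exp\Big(\tfrac12\|\zeta\|^2-\tfrac12(\zeta-m)^\top\Sigma^{-1}(\zeta-m)\Big).
$$

The determinant factor is at most $e^{s^2W/2}\le e^{k/400}$. Under the joint law of $\zeta\sim\mathsf G$ and $H$, both quadratic forms in the exponent are $\chi^2_k$. With $\lambda=e^{k/200}$, Chebyshev's inequality therefore gives $\Pr(\ell_\zeta(H)>\lambda)\le C/k$.

For every fixed $H$, the superlevel sets of $\zeta\mapsto\ell_\zeta(H)$ are covered by (3). Integrating over the levels in $[0,\lambda]$ gives

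$$
\int\ell_\zeta(H)\,d\pi^1(\zeta)\ge\int\min\{\ell_\zeta(H),\lambda\}\,d\mathsf G(\zeta)-Cke^{-k/200}.
$$

Now integrate over $H\in E$ with respect to $Q_s$. For every event $E$, we obtain

$$Q^1(E)\ge Q_s(E)-\Pr(\ell_\zeta(H)>\lambda)-Cke^{-k/200}.$$

All error terms vanish as $k\to\infty$, uniformly over $s$ and the experiment. ∎

## B. Regret Analysis for Algorithm 1

### B.1. Good Event

Algorithm 1 calls Algorithm 2 at most $M\log_2T$ times, always with $\epsilon\in[1/T,1/2]$. Call each OFUL run, each sample mean and each stage of Lemma 8 a *step*. A call has at most $2\log_2T+10$ steps, so there are at most $13MT^2$ steps overall.

We give each sample mean $O(L/\epsilon^2)$ observations, so that every step fails with conditional probability at most $p$. The event $\mathcal E$ that no step fails then has probability at least $1-\delta$.

### B.2. Regret Contribution of a Value Estimate

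**Lemma 11.** In event $\mathcal E$, a call to Algorithm 2 uses at most $C_1dL^2/\epsilon^2$ rounds and has internal regret at most $14C_1L^2\kappa(d,\epsilon)$. If it finishes before the horizon, its output is within $\epsilon$ of the optimal value $v$.

*Proof.* The number of rounds follows from Lemma 8 and the fact that a call has $O(L)$ steps.

Write $f(x)=b+\langle x,\vartheta\rangle$ and $w=\|\vartheta\|$, so that $v=b+w$. We have $w\le1$ because $|f|\le1$ on $\mathbb B^d$. Let $\alpha=\langle u,\vartheta\rangle$.

*The point $u$.* The length $n$ of the OFUL run satisfies $C_0dL\sqrt n\le gn$. Its internal regret is thus at most $gn$, and $w-\langle\bar x,\vartheta\rangle\le g$. If $\alpha\ge0$, this gives $w-\alpha\le g$. If $\alpha<0$, it gives $w\le g$. In both cases,

$$0\le w-\alpha\le2g.$$

*The scale $\eta$.* For the final $\eta$, let $A=\eta\alpha$, so that $|\hat A-A|\le\epsilon'$. If $\eta$ was never doubled, then $A\le g$. Otherwise the preceding test gives $A/2<2g+\epsilon'$. Hence $A\le6g$, and every point played in steps 2 and 3 of the algorithm has gap at most $8g$. If $\eta<1$, then $\hat A\ge2g$ and $A\ge g$.

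*The perturbations.* The points in step 4 of the algorithm lie in $\mathbb B^d$, since $(1-\eta)^2+\eta\le1$. They simulate queries to $\phi=\sqrt\eta\,\Pi\vartheta\in\mathbb B^d$. Its norm $B$ satisfies

$$
B^2=\eta(w^2-\alpha^2)=(w-\alpha)\big(\eta(w-\alpha)+2A\big)\le28g^2.
$$

These points therefore have gap at most $8g+B\le14g$. Moreover, $|\hat B-B|\le\epsilon'$ and $|\hat B|\le6g$.

No action has gap above $2$. The internal regret is thus at most $\min\{2,14g\}\cdot C_1dL^2/\epsilon^2$, which gives the stated bound.

*Accuracy.* Since $A^2+\eta B^2=\eta^2w^2$, we have $v=f(u)+F(A,B)$. If $\eta=1$, then $|F(\hat A,\hat B)-F(A,B)|\le3\epsilon'$.

If $\eta<1$, both pairs lie in the convex region $\{A\ge g,\ |B|\le6g\}$. On this region, with $S=\sqrt{A^2+\eta B^2}$,

$$
|\partial_AF|=\frac{B^2}{S(S+A)}\le18,\qquad|\partial_BF|=\frac{|B|}S\le6.
$$

In either case, the total error is at most $24\epsilon'+\epsilon'/2\le\epsilon$. ∎

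### B.3. Worst-Case Regret Bound

For $j\in[M]$, let $\Gamma_j=\mu^\star-v_j+b_j+4P_j/T$.

**Lemma 12.** In event $\mathcal E$, the following hold for every $j$. If Algorithm 2 is called on problem $i$ with accuracy $\epsilon$, then $\mu^\star-v_i\le\Gamma_j+8\epsilon$. If problem $i$ is chosen in step 4 of Algorithm 1, then $\mu^\star-v_i+b_i\le\Gamma_j$.

*Proof.* By Lemma 11, $|\hat v_l-v_l|\le h_l$ for all $l$ whenever step 2 of Algorithm 1 is executed. If $j$ is inactive, then either $h_j<2P_j/T$ or $\Lambda>\hat v_j+h_j-b_j$. Both cases give

$$\Lambda\ge v_j-b_j-4P_j/T=\mu^\star-\Gamma_j. \tag{4}$$

Suppose that $i$ is selected in step 3, so that $h_i=2\epsilon$ before halving. Since $i$ is active, $v_i\ge\Lambda-4\epsilon$. If $j$ is active, then $h_j\le2\epsilon$, and so $\Lambda\ge v_j-b_j-4\epsilon\ge\mu^\star-\Gamma_j-4\epsilon$. If $j$ is inactive, use (4). This proves the first claim.

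In step 4, every $j$ is inactive, and the chosen $i$ has $v_i-b_i\ge\Lambda$. The second claim follows from (4). ∎

*Proof of Theorem 1.* Work in event $\mathcal E$. By Lemma 12, the final OFUL run, on some problem $i$, has regret at most $T(\mu^\star-v_i)+R_i(T)\le T\Gamma_j$.

By Lemmas 11 and 12, a call on problem $i$ with accuracy $\epsilon$ costs at most $\Gamma_j$ per round, plus

$$
8\epsilon\cdot\frac{C_1d_iL^2}{\epsilon^2}+14C_1L^2\kappa(d_i,\epsilon)\le22C_1L^2\kappa(d_i,\epsilon).
$$

The accuracies used on problem $i$ are distinct powers of two, each at least $P_i/T$. Since $\kappa(d,2\epsilon)\le\kappa(d,\epsilon)/2$, these terms sum to at most $44C_1L^2\kappa(d_i,P_i/T)$. Finally,

$$2T\Gamma_j=2T(\mu^\star-v_j)+2R_j(T)+8P_j.\qquad∎$$

**Remark.** On an arbitrary action set, replace Algorithm 2 by the average reward of OFUL over $\Theta(d^2L^2/\epsilon^2)$ rounds. The same proof then applies with $d^2/\epsilon$ in place of $\kappa$. This recovers the guarantee (1) in our Gaussian setting and matches Theorem 4 up to logarithms.

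### B.4. Gap-Dependent Bound

Lemma 27 of Cutkosky et al. (2021) contains a term of order $d_i^2/\Delta_i$ for a learner with gap $\Delta_i$. On ellipsoids, this term also improves.

**Corollary 13.** Let $v_\star=\mu^\star$ and suppose that $\Delta_i=\mu^\star-v_i\ge(2R_\star(T)+8P_\star)/T$. In event $\mathcal E$, the rounds spent on problem $i$ contribute regret $O(L^2d_i^{3/2}/\Delta_i)$.

*Proof.* The hypothesis is $\Delta_i\ge2\Gamma_\star$. By Lemma 12, problem $i$ is not chosen in step 4, and every call on it has $\epsilon\ge\Delta_i/16$. By Lemma 11, such a call costs $O(L^2\kappa(d_i,\epsilon))$. Sum the geometric series. ∎

## C. Lower Bounds

### C.1. Reduction to a Single Competitor

**Lemma 14.** Suppose that the projection of $\mathcal A_j$ onto some $k$ coordinates is $\mathbb B^k$. If $P$ is attainable and $P_j\le T/2000$, then $P_j\ge k\sqrt T/28$.

*Proof.* We use Theorem 24.2 of Lattimore & Szepesvári (2020). It states that, for $k'\le2T$, every algorithm on $\mathbb B^{k'}$ has expected regret at least $k'\sqrt T/(16\sqrt3)$ for some parameter of squared norm $k'^2/(48T)$.

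Take $k'=\min\{k,\lceil\sqrt T\rceil\}$. Support $\theta_j$ on $k'$ of the given coordinates, and set all other parameters to zero. Problem $j$ is then optimal, and a round spent elsewhere is equivalent to playing $0$. Hence $P_j\ge k'\sqrt T/28$. The bound $P_j\le T/2000$ forces $k'=k$. ∎

A *strategy* for a single action set $\mathcal A\subseteq\mathbb B^d$ acts for $T$ rounds and may be randomized. In each round it either passes, or plays an action and observes its reward. Its *cost* is the sum of $\frac12-\langle a_t,\theta\rangle$ over its plays.

Two priors $\nu^0,\nu^1$ on $\mathbb B^d$ form an *$(\epsilon,K)$-hard pair* for $\mathcal A$ if both of the following hold.

- The optimal value is at most $\frac12$ under $\nu^0$ and at least $\frac12+\epsilon$ under $\nu^1$.
- Any strategy that, under $\nu^1$, plays more than $T/2$ times with probability at least $7/8$ has expected cost at least $K$ under $\nu^0$.

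**Lemma 15.** Let $P$ be attainable, and suppose that some $\theta_j\in\mathbb B^{d_j}$ gives $v_j=\frac12$. If every $i\ne j$ has an $(\epsilon_i,K_i)$-hard pair with $\epsilon_i\ge16P_i/T$, then $P_j\ge\sum_{i\ne j}K_i$.

*Proof.* Fix this $\theta_j$, and draw the other parameters independently from their priors $\nu_i^0$. Then $\mu^\star=v_j=\frac12$, so the expected regret is at most $P_j$.

Fix $i\ne j$. By simulating all other problems internally, the algorithm becomes a strategy for $\mathcal A_i$. Its cost is the regret of the rounds spent on $i$.

If $\theta_i$ is instead drawn from $\nu_i^1$, then $i$ is optimal and each pass incurs regret at least $\epsilon_i$. By Markov's inequality, the strategy then plays at most $T/2$ times with probability at most $2P_i/(\epsilon_iT)\le1/8$. Its expected cost under $\nu^0_i$ is therefore at least $K_i$. Sum over $i$. ∎

**Lemma 16.** Suppose that the optimal value is at most $\frac12-\epsilon$ under $\nu^0$ and at least $\frac12+\epsilon$ under $\nu^1$. Let $n\le T/2$ be a nonnegative integer. Suppose that every strategy with at most $n$ plays has transcript laws under the two priors within $1/4$ in total variation. Then the pair is $(\epsilon,(n+1)\epsilon/2)$-hard.

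*Proof.* Whether a strategy plays more than $n$ times is determined by its seed and its first $n$ rewards. If this event has probability at least $7/8$ under $\nu^1$, it has probability at least $5/8$ under $\nu^0$. Under $\nu^0$, every play costs at least $\epsilon$. ∎

### C.2. Euclidean Balls

Lemma 16 charges only $\epsilon$ per play, which would give $d/\epsilon$ on the ball. We instead choose the prior so that informative plays are much more expensive. As in Rusmevichientong & Tsitsiklis (2010), we relate the regret of an action to a squared estimation error.

**Lemma 17.** If $\sqrt{d/T}\le\epsilon\le1/64$, then $\mathbb B^d$ has an $(\epsilon,c\,\kappa(d,\epsilon))$-hard pair.

*Proof.* If $d\le6400$, use the point masses at $(\frac12\mp\epsilon)e_1$ and $n=\lfloor1/(16\epsilon^2)\rfloor\le T/2$. The KL divergence after $n$ plays is at most $1/8$. Pinsker's inequality and Lemma 16 give $K=1/(32\epsilon)$, which suffices.

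Now let $k=d-1\ge6400$.

*The priors.* Put

$$
\rho^2=\min\Big\{\frac18,\frac{\epsilon\sqrt k}{10}\Big\},\qquad\gamma=\frac\epsilon{\rho^2}=\max\Big\{8\epsilon,\frac{10}{\sqrt k}\Big\}\le\frac18,
$$

$$
s_0^2=\frac{\rho^2}{k(1+\gamma)},\qquad s_1^2=\frac{\rho^2(1+2\gamma)}{k(1-\gamma)}.
$$

Then $0\le s_1-s_0\le3\gamma\rho/\sqrt k$.

For $\zeta\sim N(0,I_k)$, the event $G=\{|\|\zeta\|^2-k|\le\gamma k\}$ has probability at least $1-2/(k\gamma^2)\ge49/50$. For $\iota\in\{0,1\}$, let $\nu^\iota$ be the law, given $G$, of

$$\theta=\Big(\sqrt{\tfrac14-\rho^2},\ \vartheta\Big),\qquad\vartheta=s_\iota\zeta.$$

Under $\nu^0$, we have $\|\vartheta\|\le\rho$ and hence $\|\theta\|\le\frac12$. Under $\nu^1$, we have $\rho^2+2\epsilon\le\|\vartheta\|^2\le\frac34$ and hence $\frac12+\epsilon\le\|\theta\|\le1$.

*A strategy must spend a large effort.* The first coordinate of $\theta$ is known. A play therefore amounts to a query $z_t$ to $\vartheta$, where $z_t$ is the vector of the last $k$ coordinates of $a_t$. Define the *effort* of the play as $\omega_t=\|z_t\|^2+\rho^2\le2$, and let

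$$
W=\frac{k}{1200\,\gamma^2\rho^2}=\frac{k\rho^2}{1200\,\epsilon^2}\ge2.
$$

Take a strategy that, under $\nu^1$, plays more than $T/2$ times with probability at least $7/8$. Stop it as soon as its total effort reaches $W$, and let $E$ be the event that this happens. Stopping cannot increase the cost under $\nu^0$.

Since $\epsilon^2\ge d/T$, we have $\rho^2T/2\ge W$. Thus $E$ has probability at least $7/8$ under $\nu^1$.

The stopped strategy has total effort, and hence energy, at most $2W$. By Lemma 9, its transcript laws under the two unconditioned Gaussian priors are within

$$(s_1-s_0)\sqrt{2W}\le3/\sqrt{600}\le1/8$$

in total variation. Conditioning on $G$ changes each law by at most $1/50$. It follows that $\Pr_{\nu^0}(E)\ge0.71$, and so

$$\mathbb E_{\nu^0}\sum_t\omega_t\ge0.71\,W. \tag{5}$$

*Effort is paid for in regret.* Let $D_t=\|z_t/2-\vartheta\|$. Under $\nu^0$, the bounds $\|a_t\|\le1$ and $\|\theta\|\le\frac12$ give

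$$
\tfrac12-\langle a_t,\theta\rangle\ge\|a_t/2-\theta\|^2\ge D_t^2.
$$

Call a play *lucky* if $D_t<\rho/2$. Under $\nu^0$, any other play has $\|z_t\|\le2D_t+2\rho\le6D_t$. It therefore has $\omega_t\le40D_t^2$ and costs at least $\omega_t/40$.

To bound the lucky plays, work under the unconditioned prior $\vartheta=s_0\zeta$. Given the history before a play, $z_t$ is fixed and $\zeta$ is Gaussian with covariance $\Sigma\preceq I$. The effort so far is below $W$, so

$$
\operatorname{tr}\Sigma\ge k-s_0^2W\ge k-\frac1{1200\gamma^2}\ge0.9k.
$$

By (2), the variable $D_t^2/s_0^2$ has conditional mean $e\ge0.9k$ and conditional variance at most $4e$. A lucky play requires $D_t^2/s_0^2<k(1+\gamma)/4\le e/2$. By Chebyshev's inequality, this has conditional probability at most $16/e\le1/360$.

The effort $\omega_t$ is determined by the history, and the total effort is at most $2W$. The expected effort of lucky plays is thus at most $W/180$. After conditioning on $G$, it is at most $W/100$.

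Together with (5), this shows that the expected cost under $\nu^0$ is at least $0.7\,W/40\ge c\,\kappa(d,\epsilon)$. ∎

*Proof of Theorem 2.* Let $\epsilon_i=28P_i/T$. By Lemma 14 and the hypothesis, $d_i/\sqrt T\le\epsilon_i\le1/64$. Lemmas 15 and 17 give

$$P_j\ge c\sum_{i\ne j}\kappa(d_i,28P_i/T)\ge\frac c{784}\sum_{i\ne j}\kappa(d_i,P_i/T).$$

Lemma 14 also gives $d_j\sqrt T\le28P_j$, and hence $\kappa(d_j,P_j/T)\le784P_j$. Combine the three inequalities. ∎

### C.3. Worst-Case Action Sets

*Proof of Theorem 4.* For $d\le k_0$, let $\mathcal X_d=\mathbb B^d$. For $d>k_0$, let $k=d-1$, take $\mathcal C$ from Lemma 10, and set

$$
\mathcal X_d=\Big\{\tfrac1{\sqrt2}(1,x):x\in\mathcal C\Big\}\ \cup\ \big(\{0\}\times\mathbb B^k\big).
$$

Each $\mathcal X_d$ has a parameter in $\mathbb B^d$ with optimal value $\frac12$.

Fix $i$, and write $d=d_i$ and $\epsilon=28P_i/T\le1/64$. We claim that $\mathcal X_d$ has an $(\epsilon,c\,d^2/\epsilon)$-hard pair. For $d\le k_0$, this follows from Lemmas 14 and 17.

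For $d>k_0$, Lemma 14 gives $\epsilon\ge k/\sqrt T$. Let $s=4\epsilon/\sqrt k$, and let $\nu^\iota$ be the law of

$$\theta=\sqrt2\,\big(\tfrac12-2\epsilon,\ s\zeta\big),\qquad\zeta\sim\pi^\iota.$$

Since $\|s\zeta\|\le8\epsilon$, we have $\|\theta\|\le1$. Actions in $\{0\}\times\mathbb B^k$ have mean at most $8\sqrt2\,\epsilon\le\frac12-\epsilon$. The remaining actions have mean $\frac12-2\epsilon+s\langle x,\zeta\rangle$. By Lemma 10, the optimal value is at most $\frac12-\epsilon$ under $\nu^0$ and at least $\frac12+\epsilon$ under $\nu^1$.

Each play amounts to a query to $s\zeta$ of squared norm at most $2$. Hence $n=\lfloor k^2/(6400\epsilon^2)\rfloor\le T/2$ plays have energy at most $k/(200s^2)$. Lemmas 10 and 16 give $K=k^2/(12800\epsilon)$, which proves the claim.

Lemma 15 now yields $P_j\ge c\sum_{i\ne j}d_i^2T/P_i$. By Lemma 14, the remaining terms $d_j\sqrt T$ and $d_j^2T/P_j$ are $O(P_j)$. ∎

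*Proof of Corollary 7.* Apply Lemma 10 with $k=d$, and let $\theta=s\zeta$ with $s=8\epsilon/\sqrt d$. Then $\|\theta\|\le16\epsilon$. The optimal value is at most $2\epsilon$ under $\pi^0$ and at least $6\epsilon$ under $\pi^1$.

Comparing the estimate with $4\epsilon$ shows that the two transcript laws are at least $1/2$ apart in total variation. By Lemma 10, this requires $n>d/(200s^2)=d^2/(12800\epsilon^2)$. ∎

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. E. Corralling a band of bandit algorithms. *COLT*, 2017.
- Cutkosky, A., Das, A., and Purohit, M. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
- Cutkosky, A., Dann, C., Das, A., Gentile, C., Pacchiano, A., and Purohit, M. Dynamic balancing for model selection in bandits and RL. *ICML*, 2021.
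- Cutkosky, A., Dann, C., Das, A., and Zhang, Q. Leveraging initial hints for free in stochastic linear bandits. arXiv:2203.04274, 2022.
- Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.
- Lattimore, T. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Maiti, A., Xu, Y., and Jamieson, K. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- Marinov, T. and Zimmert, J. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- Meisami, A. Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.
- *Optimal regret-inference tradeoffs in bandits: A geometric characterization.* arXiv:2612.06557, 2026.
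- Pacchiano, A., Dann, C., Gentile, C., and Bartlett, P. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
- Rusmevichientong, P. and Tsitsiklis, J. N. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wyner, A. D. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.
- Zhu, Y. and Nowak, R. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.
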